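# SHARP CONTRACTION RATES FOR SUPERSMOOTH FUNCTIONS UNDER A GAUSSIAN RANDOM FIELD WITH INVERSE GAMMA BANDWIDTH

Claude

*Autonomous unpublished manuscript*

We study the squared exponential prior with inverse Gamma bandwidth when the true function on $[0,1]^d$ has an extension whose Fourier transform is square integrable against $e^{\gamma\|\lambda\|^r}$. In density estimation, and in regression and classification with a regular design, we determine the worst-case posterior contraction rate over a ball of such functions. It is $n^{-1/2}(\log n)^{1/2+d/(2r)}$ for $r\le1$ and $n^{-1/2}(\log n)^{(d+1)/2}(\log\log n)^{-d/2}$ for $r>1$. This improves the bounds of van der Vaart and van Zanten for every $r$, and exceeds the minimax rate by exactly $\sqrt{\log n}$. Truncating the bandwidth prior removes this factor for all $r>2$ simultaneously, but for no $r<2$.

**1. Introduction.** A function with an exponentially decreasing Fourier transform can be estimated from $n$ observations with precision $n^{-1/2}$ times a logarithmic factor. All dependence on smoothness and dimension sits in this factor, so a procedure can be judged on such functions only if its logarithms are known exactly.

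We find these logarithms for a standard Bayesian procedure. Let $W$ be the centered Gaussian field on $\mathbb R^d$ with covariance $\exp(-\|s-t\|^2)$, and let $A$ be an independent positive variable such that $A^d$ is Gamma distributed. The prior is the law of
$$W^A=(W_{At}:t\in[0,1]^d).$$
The main theorem of van der Vaart and van Zanten [17] says that this prior adapts, up to logarithmic factors, to the Hölder classes and to the supersmooth classes $\mathcal A^{\gamma,r}$ defined below. We replace the second of these assertions by a sharp one. The table gives $\sqrt n$ times the rate, with $L=\log n$. It applies to density estimation, and to regression and classification with a regular design.

| | Bound in [17] | Worst-case rate, proved here | Minimax rate |
|---|---|---|---|
| $0<r\le1$ | $L^{d+1+d/(2r)}$ | $L^{1/2+d/(2r)}$ | $L^{d/(2r)}$ |
| $1<r<2$ | $L^{d+1+d/(2r)}$ | $L^{1/2}(L/\log L)^{d/2}$ | $(L/\log L)^{d/2}$ |
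| $r\ge2$ | $L^{d+1}$ | $L^{1/2}(L/\log L)^{d/2}$ | $(L/\log L)^{d/2}$ |

In the same settings, conditioning $A$ on $A\ge1$ gives a fixed prior that attains the last column, with no extra factor, for all $r>2$ and $\gamma>0$. For $r<2$ none of the bandwidth distributions allowed in [17] can do so.

Later work on this prior has mostly concerned finite smoothness (e.g., [3, 6]), and fixed bandwidths are treated in [18]. We know of no improvement of the supersmooth rates of [17] for a random bandwidth. The closest statistical result is that of Castillo, Kerkyacharian and Picard [5], who obtain sharp logarithmic factors over Besov classes for a heat kernel analogue of the prior. Gao and Zhou [7] avoid logarithmic losses at finite smoothness by using block priors. The iterated logarithm is familiar from other problems on bounded domains: minimax estimation of entire functions [9], small deviations of smooth processes on an interval [2], the entropy of the Gaussian kernel space [10], and estimation of covariance parameters [11].

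Our proofs show that the posterior concentrates near polynomials of logarithmic degree, and then identify the degree. Several ideas are borrowed. Excluding sets because their prior mass is small underlies the lower bounds of [4, 5] and the localization of hyperparameters in [12]. Our small ball estimates use band-limited functions and a comparison argument of Tsirelson, both of which appear in [2]. We need these estimates uniformly in the bandwidth and, in one regime, with the exact constant. The last logarithm is removed by comparing prior masses of concentric balls, as in Theorem 2.4 of [8].

Section 2 states the results for the three statistical settings, and Section 3 extends them to other fields and bandwidth distributions. Sections 4 and 5 contain the proofs.

We do not revisit the Hölder scale, and two questions on the supersmooth scale remain. For $r\ge2$ our lower bound for the Gamma prior uses true functions that vary with $n$, so a fixed function may enjoy a better rate. For the truncated prior we do not determine the exact rate at $r=2$.

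1.1. *Notation.* Put $T=[0,1]^d$, and let $\|\cdot\|_\infty$ and $\|\cdot\|_2$ be the norms of $C(T)$ and $L_2(T)$. For real $w\in L_2(\mathbb R^d)$ write $\hat w(\lambda)=(2\pi)^{-d}\int e^{i(\lambda,t)}w(t)\,dt$ and
$$\|w\|_{\gamma,r}^2=\int e^{\gamma\|\lambda\|^r}|\hat w(\lambda)|^2\,d\lambda .$$
The class $\mathcal A^{\gamma,r}(R)$ consists of the restrictions to $T$ of the functions with $\|w\|_{\gamma,r}\le R$. By the Cauchy–Schwarz inequality, $\|w\|_\infty\le C\|w\|_{\gamma,r}$. The numbers $\gamma,r,R>0$ are fixed, and the priors do not depend on them. Set
$$k_n=\begin{cases}(\log n)^{1/r},&r\le1,\\ \log n/\log\log n,&r>1,\end{cases}\qquad \delta_n=\sqrt{\frac{k_n^d}{n}},\qquad \varepsilon_n=\delta_n\sqrt{\log n}.$$
For a multi-index $j$ put $|j|=j_1+\dots+j_d$. Let $\mathcal P_m$ be the polynomials of total degree at most $m$, where $m$ need not be an integer. The letters $c,C$ denote positive constants that may change between lines.

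**2. Main results.** In this section $W$ is the squared exponential field and $A^d$ is Gamma distributed. Each setting has a true function $w_0$ and a loss $\Delta_n$. We say that the posterior *contracts uniformly at rate* $\eta_n$ if, for all large $M$,
$$\sup_{w_0\in\mathcal A^{\gamma,r}(R)}E_{w_0}\Pi(\Delta_n\ge M\eta_n\mid\text{data})\to0 .$$

2.1. *Density estimation.* Let $f_w=e^w/\int_Te^w$. We observe a sample $X_1,\dots,X_n$ from $f_{w_0}$, the prior is the law of $f_{W^A}$, and $\Delta_n$ is the Hellinger distance between $f_w$ and $f_{w_0}$. Thus the smoothness condition concerns the log density up to an additive constant, which includes the situation of [17].

THEOREM 2.1.

(i) *For every $r>0$ the posterior contracts uniformly at rate $\varepsilon_n$.*

(ii) *For every $r>0$ there are $c>0$ and $w_{0,n}\in\mathcal A^{\gamma,r}(R)$ such that*
$$E_{w_{0,n}}\Pi(\Delta_n\le c\varepsilon_n\mid\text{data})\to0.\tag{2.1}$$
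*If $r<2$, there is also a single $w_0\in\mathcal A^{\gamma,r}(R)$ such that*
$$\liminf_{n\to\infty}E_{w_0}\Pi(\Delta_n\le c\varepsilon_n\mid\text{data})=0.\tag{2.2}$$

(iii) *If $A$ is conditioned on $A\ge1$, then for every $r>2$ the posterior contracts uniformly at rate $\delta_n$. For this prior* (i) *remains true for all $r$, and* (ii) *for $r<2$.*

The sequence $\delta_n$ is the minimax rate (Proposition 3.2). The prior in (iii) keeps the Hölder rates of [17], since the conditions of that paper involve only large values of $A$. For $r>1$ even the rate in (i) is faster than $n^{-1/2}(\log n)^{(d+1)/2}$, the benchmark quoted in [17] for other estimators.

2.2. *Fixed design regression.* We observe $Y_i=w_0(t_i)+e_i$, for given $t_1,\dots,t_n\in T$ and independent $N(0,\sigma_0^2)$ errors $e_i$. The prior on $w$ is the law of $W^A$. Either $\sigma_0$ is known, or $\sigma$ has an independent prior on a compact subinterval of $(0,\infty)$ containing $\sigma_0$, with density bounded away from zero and infinity. The loss is $\Delta_n=\|w-w_0\|_n+|\sigma-\sigma_0|$, where $\|w\|_n^2=n^{-1}\sum_iw(t_i)^2$.

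We call the design *regular* if there are $b,C>0$ with the following property for large $n$. When $T$ is split into $\lfloor n^b\rfloor^d$ congruent cubes, each cube contains between $C^{-1}$ and $C$ times the average number of points. Equispaced grids are regular.

THEOREM 2.2. *For a regular design, all assertions of Theorem 2.1 hold in regression. For an arbitrary design, the posterior contracts at rate $\varepsilon_n(\log n)^{1/2+d/4}$ at every $w_0\in\mathcal A^{\gamma,r}(R)$.*

We do not claim that the second rate is sharp, but it too is faster than the bound of [17] for all $r$ and $d$.

2.3. *Classification.* We observe i.i.d. pairs $(X_i,Y_i)\in T\times\{0,1\}$ with $X_i\sim G$ and $P(Y_i=1\mid X_i)=\Psi(w_0(X_i))$, for the logistic or probit link $\Psi$. The prior on $w$ is the law of $W^A$, and $\Delta_n=\|\Psi(w)-\Psi(w_0)\|_{L_2(G)}$. Here the design is called *regular* if $G$ has a density bounded away from zero and infinity.

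THEOREM 2.3. *Both assertions of Theorem 2.2 hold in classification.*

**3. Rescaled Gaussian fields.** Now let $W$ be a centered Gaussian field with continuous paths and covariance $EW_sW_t=\int e^{-i(\lambda,s-t)}\mu(\lambda)\,d\lambda$. We assume that, for some $\nu>1$ and $B\ge1$,
$$B^{-1}e^{-B\|\lambda\|^\nu}\le\mu(\lambda)\le Be^{-\|\lambda\|^\nu/B}.\tag{3.1}$$
Let $A>0$ be independent of $W$, with a fixed distribution such that, for all large $a$,
$$P(a\le A\le2a)\ge e^{-a^d(\log a)^B},\qquad P(A>a)\le e^{-a^d/B}.\tag{3.2}$$
The squared exponential field satisfies (3.1) with $\nu=2$. Condition (3.2) follows from condition (3.4) of [17], and holds for both bandwidth distributions of Section 2.

THEOREM 3.1. *Assume* (3.1) *and* (3.2). *In density estimation, and in regression and classification with a regular design, the following hold.*

(i) *The posterior contracts uniformly at rate $\varepsilon_n$.*

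(ii) *If $r<\nu$, there are $c>0$ and functions in $\mathcal A^{\gamma,r}(R)$ satisfying* (2.1) *and* (2.2). *Assertion* (2.1) *also holds for $r\ge\nu$, provided $P(A\le a)\ge a^C$ for some $C$ and all small $a$.*

(iii) *If $r>\nu$ and $A\ge a_0$ for a constant $a_0>0$, the posterior contracts uniformly at rate $\delta_n$.*

*The next assertion concerns only the prior and involves no design.*

(iv) *Let $\tilde\varepsilon_n$ and $\bar\varepsilon_n$ be suitable constant multiples of $\varepsilon_n$ and $\varepsilon_n(\log n)^{1/2+d/(2\nu)}$. There are Borel sets $\mathcal B_n\subset C(T)$ such that, for large $n$ and all $w_0\in\mathcal A^{\gamma,r}(R)$,*
$$P(\|W^A-w_0\|_\infty\le\tilde\varepsilon_n)\ge e^{-n\tilde\varepsilon_n^2},\qquad P(W^A\notin\mathcal B_n)\le e^{-4n\tilde\varepsilon_n^2},$$
*and $\mathcal B_n$ is covered by at most $e^{n\bar\varepsilon_n^2}$ uniform balls of radius $\bar\varepsilon_n$.*

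The three properties in (iv) imply contraction at rate $\tilde\varepsilon_n\vee\bar\varepsilon_n$ in each of the three settings, whatever the design; see [15] and [17], Section 3. Theorems 2.1–2.3 therefore follow on taking $\nu=2$.

The rate in (i) does not depend on $\nu$. The role of $\nu$ is to separate the classes on which the minimax rate can be reached from those on which it cannot. For any given $\nu>1$, the spectral density $e^{-\|\lambda\|^\nu}$ with the truncated Gamma prior is minimax for all $r>\nu$.

Minimax rates of the following type go back to work such as [9]. We include a short proof in the form needed for our comparison.

PROPOSITION 3.2. *In the settings of Theorem* 3.1(i)–(iii), *there are estimators and a constant $M$ with $\sup_{w_0}P_{w_0}(\Delta_n>M\delta_n)\to0$. For some $c>0$ and all large $n$, every estimator has $\sup_{w_0}P_{w_0}(\Delta_n>c\delta_n)\ge1/2$. Both suprema are over $\mathcal A^{\gamma,r}(R)$.*

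**4. Auxiliary results.** From now on $L=\log n$, and inequalities are meant for large $n$. A positive sequence is called *moderate* if it is bounded by a power of $L$. A real function in $L_2(\mathbb R^d)$ is *band-limited* if its Fourier transform has compact support, called its spectrum.

Let $\mathbb H^a$ be the reproducing kernel Hilbert space of $W^a=(W_{at}:t\in T)$. We use four standard facts, in which $\mathcal C\subset C(T)$ is closed, convex and symmetric.

- For $h\in\mathbb H^a$ and a continuous linear functional $F$, we have $F(h)^2\le\|h\|_{\mathbb H^a}^2\operatorname{var}F(W^a)$.
- For $h\in\mathbb H^a$, the shift inequality $P(W^a-h\in\mathcal C)\ge e^{-\|h\|^2_{\mathbb H^a}/2}P(W^a\in\mathcal C)$ holds [16].
- Anderson's inequality [1] gives $P(W^a-w\in\mathcal C)\le P(W^a\in\mathcal C)\le P(V\in\mathcal C)$, for every $w$ and every centered Gaussian $V$ with covariance dominated by that of $W^a$.
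- Šidák's inequality [13] gives $P(\max_j|\xi_j|\le x)\ge\prod_jP(|\xi_j|\le x)$ for a centered Gaussian vector $(\xi_j)$.

The spectral density of $W^a$ is $a^{-d}\mu(\lambda/a)$. By (3.1) and the description of $\mathbb H^a$ in Lemma 4.1 of [17], a real function $h$ belongs to $\mathbb H^a$ whenever the right side below is finite, and
$$\|h\|_{\mathbb H^a}^2\le Ba^d\int|\hat h(\lambda)|^2e^{B\|\lambda\|^\nu/a^\nu}\,d\lambda.\tag{4.1}$$
We first find the scale at which $w_0$ can be approximated cheaply.

LEMMA 4.1. *Let $a_n=C_0L^{(1/r-1/\nu)_+}$ for a large constant $C_0$. For every $w_0\in\mathcal A^{\gamma,r}(R)$ there is $h$ with $\|h-w_0\|_\infty\le n^{-3}$ and $\|h\|^2_{\mathbb H^a}\le Ca^d$ for all $a\ge a_n$. If $r>\nu$ and $a_0>0$, then $\|w_0\|_{\mathbb H^a}^2\le Ca^d$ for all $a\ge a_0$. The constants do not depend on $w_0$.*

PROOF. If $r>\nu$, then $B\|\lambda\|^\nu/a_0^\nu\le\gamma\|\lambda\|^r+C$, and (4.1) gives both assertions with $h=w_0$.

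If $r\le\nu$, define $\rho$ by $\gamma\rho^r=16L$ and put $\hat h=\hat w_01_{\{\|\lambda\|\le\rho\}}$. Then
$$\|h-w_0\|_\infty^2\le R^2\int_{\|\lambda\|>\rho}e^{-\gamma\|\lambda\|^r}d\lambda\le Cn^{-8}.$$
For $a\ge a_n$ we have $B\rho^{\nu-r}\le\gamma a^\nu$. Hence $B\|\lambda\|^\nu/a^\nu\le\gamma\|\lambda\|^r$ on the spectrum of $h$, and (4.1) applies. □

Next we expand the field in Chebyshev polynomials. Substitute $t_i=(1+\cos\phi_i)/2$ and put
$$\psi_j(t)=\prod_i\cos(j_i\phi_i),\qquad c_j(w)=\frac{2^{\#\{i:j_i>0\}}}{(2\pi)^d}\int_{[0,2\pi]^d}w(t(\phi))e^{-i(j,\phi)}\,d\phi .$$
Let $S_mw=\sum_{|j|\le m}c_j(w)\psi_j\in\mathcal P_m$. Write $s_j(a)$ for the standard deviation of $c_j(W^a)$, and set
$$\tau_m(a)=\sum_{|j|>m}s_j(a),\qquad \beta=1-1/\nu .$$

LEMMA 4.2. *For all $a>0$ and $y\ge0$,*
$$s_j(a)\le C\exp\big(C(a\sinh y)^{1/\beta}-y|j|\big).\tag{4.2}$$
*Moreover, for $h\in\mathbb H^a$, $x>0$ and $m\ge-1$,*
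$$\|h-S_mh\|_\infty\le\|h\|_{\mathbb H^a}\tau_m(a),\qquad P(\|W^a-S_mW^a\|_\infty>x)\le\sqrt2\,e^{-x^2/(4\tau_m(a)^2)}.\tag{4.3}$$

PROOF. We have $s_j(a)^2=\int|c_j(e^{ia(\lambda,\cdot)})|^2\mu(\lambda)\,d\lambda$. Shift every angle in the integral defining $c_j$ by $-iy$. Each coordinate of $t$ then has imaginary part at most $\frac12\sinh y$ in modulus, so
$$|c_j(e^{ia(\lambda,\cdot)})|^2\le4^d\exp\big(\sqrt d\,\|\lambda\|a\sinh y-2y|j|\big).$$
By Young's inequality, $\sqrt d\,\|\lambda\|a\sinh y\le\|\lambda\|^\nu/(2B)+C(a\sinh y)^{1/\beta}$. Integration gives (4.2).

In particular $\sum_js_j(a)<\infty$. Since $|c_j(h)|\le\|h\|_{\mathbb H^a}s_j(a)$, the Chebyshev series of $h$ converges uniformly, as does that of $W^a$ almost surely. This gives the first part of (4.3). The variable $\xi=\sum_{|j|>m}|c_j(W^a)|/\tau_m(a)$ is a convex combination of absolute values of standard normal variables. Jensen's inequality yields $Ee^{\xi^2/4}\le\sqrt2$, and the second part follows. □

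For $a,\theta>0$ define
$$\kappa(a)=\frac{L}{\operatorname{arsinh}(L^\beta/a)},\qquad K_\theta=\frac{L}{2\theta\log L},\qquad J_\theta=\frac{LK_\theta^d}{2(d+1)!}.$$
The increasing function $\kappa$ measures the effective degree of $W^a$. For fixed $M,\theta>0$,
$$\kappa(ML^{\beta-\theta})\sim2K_\theta,\qquad\text{and}\qquad\kappa(Mk_nL^{-1/\nu})\le\frac{k_n}{\operatorname{arsinh}(1/M)}\quad\text{if }r\le1 .\tag{4.4}$$
The second relation uses $L\le k_n$ and the concavity of arsinh. A Riemann sum over the unit simplex gives
$$\sum_j\big(L/2-\theta|j|\log L\big)_+\sim J_\theta.\tag{4.5}$$

LEMMA 4.3. (a) *There is $C_1$, depending only on $\mu$ and $d$, with the following property. If $\bar a\ge1$ and $m\ge C_1\kappa(\bar a)$ are moderate, then for all $a\le\bar a$,*
$$\tau_m(a)\le n^{-4},\qquad P(\|W^a-S_mW^a\|_\infty>n^{-3}/2)\le e^{-n},$$
$$P(\|W^a\|_\infty>n)\le e^{-n},\qquad P(\|W^a\|_\infty\le n^{-3})\ge e^{-Cm^dL}.$$

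(b) *Fix $\theta>\theta'>0$. There is $c>0$ such that, uniformly in $a\le L^{\beta-\theta}$,*
$$\tau_{K_{\theta'}}(a)\le n^{-1/2-c},\qquad P(\|W^a\|_\infty\le n^{-1/2})\ge e^{-(1+o(1))J_\theta}.$$

PROOF. (a) Take $y=\operatorname{arsinh}(L^\beta/\bar a)$ in (4.2). Then $s_j(a)\le n^Ce^{-y|j|}$, whence
$$\tau_m(a)\le n^Ce^{-ym/2}(1-e^{-y/2})^{-d}.$$
Here $1/y$ is moderate and $ym\ge C_1L$, so the first bound holds for large $C_1$. Put $N=\dim\mathcal P_m$. The choice $y=0$ shows that $s_j(a)\le C$, and hence $\tau_{-1}(a)\le CN+1$. The second and third bounds now follow from (4.3).

A standard normal $Z$ satisfies $P(|Z|\le z)\ge e^{-1}(z\wedge1)$. Apply Šidák's inequality to the event that $|c_j(W^a)|\le x/(2N)$ for all $|j|\le m$. For $x\ge n^{-3}$ this gives
$$P(\|W^a\|_\infty\le x)\ge\exp\Big(-\sum_{|j|\le m}\Big[1+\log_+\frac{2Ns_j(a)}{x}\Big]\Big)-e^{-n}.\tag{4.6}$$
The case $x=n^{-3}$ yields the fourth bound.

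(b) Take $y=\theta\log L-\log\log L$. Then $a\sinh y\le L^\beta/\log L$, so $s_j(a)\le e^{o(L)-y|j|}$. It follows that
$$\tau_{K_{\theta'}}(a)\le e^{o(L)-(y-1)K_{\theta'}}=n^{-\theta/(2\theta')+o(1)}.$$
Next use (4.6) with $x=n^{-1/2}$ and $m=C_1\kappa(1\vee L^{\beta-\theta})=O(L/\log L)$. Uniformly in $|j|\le m$, the term in square brackets is at most $(L/2-\theta|j|\log L)_++o(L)$. Conclude by (4.5). □

Bounds in the opposite direction require many band-limited functions that are well separated on $T$. Let $\chi(t)=\prod_i\sin(t_i)/t_i$. It has spectrum $[-1,1]^d$ and $L_2(\mathbb R^d)$-norm $\pi^{d/2}$, and it is bounded away from zero on $T$.

LEMMA 4.4. *Let $m\ge1$, and let $g=\sum_{|j|\le m}b_jg_j$ for one of the following systems.*

(I) *The function $g_j(t)=\chi(t)\prod_i\cos(\pi j_it_i)$ has spectrum within radius $\pi m+\sqrt d$ and $L_2(\mathbb R^d)$-norm at most $\pi^{d/2}$. Furthermore $\max_j|b_j|\le C\|g\|_2$.*

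(II) *For $0<\omega\le1$, the function $g_j(t)=\chi(\omega t)\prod_i(\sin(\omega t_i)/\sin\omega)^{j_i}$ has spectrum within radius $\omega(m+\sqrt d)$ and $L_2(\mathbb R^d)$-norm at most $(\pi/\omega)^{d/2}(2/\omega)^{|j|}$. Furthermore $\max_j|b_j|\le C^m\|g\|_2$.*

*The constant $C$ depends only on $d$.*

PROOF. Spectra add under multiplication, and $\sin\omega\ge\omega/2$. This gives the statements on the individual $g_j$. For the coefficient bound in (I), divide by $\chi$ and use the orthogonality of the cosines on $T$.

In (II), divide by $\chi(\omega t)$ and substitute $z_i=\sin(\omega t_i)/\sin\omega$. This maps $T$ bijectively onto itself with Jacobian at most $2^d$. Hence $p(z)=\sum b_jz^j$ satisfies $\|p\|_2\le C\|g\|_2$. Now expand $p$ in products of orthonormal Legendre polynomials on $[0,1]$. The absolute coefficients of the one of degree $k$ sum to at most $\sqrt{2k+1}\,6^k$, and the bound follows. □

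The next lemma shows that small bandwidths put little mass on any ball. The constant in its second part matches that of Lemma 4.3(b), which is what locates the threshold $r=\nu$.

LEMMA 4.5. *Let $a^*$ and $x\sqrt n$ be moderate. The following hold uniformly in $w\in C(T)$ and $a\le a^*$.*

(a) *If $a\ge\bar a\ge1$, then $P(\|W^a-w\|_2\le x)\le\exp(-c_1\bar a^dL^{1+d/\nu})$, where $c_1>0$ depends only on $\mu$ and $d$.*

(b) *If $a\ge L^{\beta-\theta}$ for fixed $\theta>0$, then $P(\|W^a-w\|_2\le x)\le e^{-(1+o(1))J_\theta}$.*

PROOF. Take either system of Lemma 4.4, with $N$ elements and coefficient bound $\max|b_j|\le H\|g\|_2$. For independent standard normal $Z_j$, put
$$V=N^{-1/2}\sum_{|j|\le m}Z_jg_j/\|g_j\|_{\mathbb H^a}.$$
By the first of the four standard facts, the covariance of $V$ is dominated by that of $W^a$. Anderson's inequality and $P(|Z_j|\le z)\le z$ give
$$P(\|W^a-w\|_2\le x)\le P(\|V\|_2\le x)\le\prod_{|j|\le m}\big(xH\sqrt N\,\|g_j\|_{\mathbb H^a}\big).\tag{4.7}$$

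(a) Use system (I) with $m=c\bar aL^{1/\nu}$. For small $c$, (4.1) gives $\|g_j\|_{\mathbb H^a}\le n^{1/8}$. Then each of the $N\ge m^d/d!$ factors in (4.7) is at most $n^{-1/4}$.

(b) Use system (II) with $m=K_\theta$ and $\omega=L^{-\theta}$. On the spectrum of $g_j$ we have $\|\lambda\|/a=O(L^{1/\nu}/\log L)$. Thus (4.1) gives $\|g_j\|_{\mathbb H^a}\le e^{o(L)}L^{\theta|j|}$. Also $H=e^{o(L)}$. The $j$th factor in (4.7) is therefore at most $\exp(-L/2+\theta|j|\log L+o(L))$, and (4.5) finishes the proof. □

The same systems supply the least favorable true functions.

LEMMA 4.6. *If $r\le1$, let $K=c_2k_n$ for a sufficiently small constant $c_2$. If $r>1$, let $K=K_\theta$ for any fixed $\theta>1-1/r$. There are $c>0$ and spaces $\mathcal E_n$ of band-limited functions, of dimension $\dim\mathcal P_{K+1}$, such that*
$$\|g\|_{\gamma,r}\le n^{1/2-c}\|g\|_2,\qquad g\in\mathcal E_n .$$

PROOF. Let $\mathcal E_n$ be spanned by the $g_j$ with $|j|\le K+1$. For $r\le1$ use system (I). The ratio $\|g\|_{\gamma,r}/\|g\|_2$ is at most a moderate factor times $\exp(C(c_2k_n)^r)=n^{Cc_2^r}$.

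For $r>1$ use system (II) with $\omega=L^{-(1-1/r)}$. Now $\|\lambda\|^r=o(L)$ on the spectrum, and the ratio is at most $e^{o(L)}\omega^{-K}=n^{(1-1/r)/(2\theta)+o(1)}$. □

The last lemma treats the three likelihoods together. Let $\mathcal V_m$ be the convex set of functions within uniform distance $n^{-2}$ of $\mathcal P_m$. Put $\|h\|_*=\inf_{z\in\mathbb R}\|h-z\|_2$ in density estimation and $\|h\|_*=\|h\|_2$ otherwise, and define
$$\varrho=\|w-w_0\|_*+|\sigma-\sigma_0| .$$
All terms involving $\sigma$ are to be omitted when there is no unknown variance. Let $\Lambda_n=\Lambda_n(w,\sigma)$ be the log likelihood ratio relative to $(w_0,\sigma_0)$.

LEMMA 4.7. *Let $m\to\infty$ be moderate, and let $w_0=w_{0,n}\in\mathcal V_m$ be uniformly bounded. With probability tending to one, for all $w\in\mathcal V_m$ and all $\sigma$ in the prior interval,*
$$\Lambda_n\le Cm^d-c\,(n\varrho^2\wedge\sqrt n),\tag{4.8}$$
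$$\Lambda_n\ge-C(m^d+n\varrho^2)\qquad\text{if }\varrho\le n^{-1/4}.\tag{4.9}$$
*For $w\in\mathcal V_m$ and $\varrho\le n^{-1/4}$ we also have*
$$c\varrho-n^{-1}\le\Delta_n\le C\varrho+n^{-1}.\tag{4.10}$$
*The constants depend only on the setting and on the bound for $\|w_0\|_\infty$.*

PROOF. The Nikolskii and Markov inequalities state that $\|p\|_\infty\le Cm^d\|p\|_2$ and $\|\nabla p\|_\infty\le Cm^2\|p\|_\infty$ for $p\in\mathcal P_m$. So $p$ oscillates by $o(\|p\|_2)$ on cubes of side $1/\lfloor n^b\rfloor$. For a regular fixed design, comparison with a step function gives $\|p\|_n\asymp\|p\|_2$ on $\mathcal P_m$. In classification the same holds for the empirical norm of the $X_i$ with probability tending to one, since by Chernoff's bound these points form a regular design for any $b<1/d$.

Put $h=w-w_0$. In density estimation subtract a constant so that $\int h=0$, which changes neither $\Lambda_n$, $\Delta_n$ nor $\varrho$. Choose $p\in\mathcal P_m$ with $\|h-p\|_\infty\le2n^{-2}$. If $\|h\|_2\le n^{-1/4}$, then $\|h\|_\infty\le1$. For such $h$ the losses in density estimation and classification are comparable to $\|h\|_2$. Together with the comparison of norms above, this proves (4.10).

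For fixed $\sigma$, the function $\ell(h)=\Lambda_n(w_0+h,\sigma)-\Lambda_n(w_0,\sigma)$ is concave in all three settings, and $\ell(0)=0$. Write $\ell=U-Q$, where the linear term $U(h)$ is, respectively,
$$\sum_i\big(h(X_i)-Eh(X_i)\big),\qquad\sigma^{-2}\sum_ie_ih(t_i),\qquad\sum_i\xi_ih(X_i).$$
The scores $\xi_i$ are bounded and centered given $X_i$. Let $\|h\|_2\le n^{-1/4}$ and apply Taylor's formula. In density estimation, $2Q(h)/n$ is the variance of $h$ under $f_{w_0+zh}$ for some $z\in[0,1]$. In the other settings $Q(h)\asymp n\|h\|_n^2$, where for classification we use that $(\log\Psi)''$ is continuous and negative. In each case
$$cn\|h\|_2^2-1\le Q(h)\le Cn\|h\|_2^2+1 .$$

Let $\varphi_1,\dots,\varphi_N$ be an orthonormal basis of $\mathcal P_m\subset L_2(T)$, and disregard the bounded factor $\sigma^{-2}$. The vector $n^{-1/2}(U(\varphi_k))_k$ is a sum of independent centered vectors $\zeta_i$, with total covariance $\Sigma\le CI$ and $\sum_iE\|\zeta_i\|^4=o(1)$. Its squared length has mean at most $CN$ and variance at most $2\operatorname{tr}\Sigma^2+o(1)\le CN$. Hence, with probability tending to one,
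$$|U(p)|\le C\sqrt{nm^d}\,\|p\|_2\qquad\text{for all }p\in\mathcal P_m .$$
Also $|U(h-p)|\le1$, uniformly, with probability tending to one. Thus, for $\|h\|_2\le n^{-1/4}$,
$$-C(m^d+n\|h\|_2^2)\le\ell(h)\le Cm^d-cn\|h\|_2^2 .$$
At $\|h\|_2=n^{-1/4}$ the right side equals $Cm^d-c\sqrt n<0$. By concavity of $\ell$ and convexity of $\mathcal V_m$, this value bounds $\ell(h)$ for all larger $\|h\|_2$.

Finally, in regression,
$$\Lambda_n(w_0,\sigma)=-n\,q(\sigma)-\tfrac12(\sigma^{-2}-\sigma_0^{-2})\sum_i(e_i^2-\sigma_0^2),$$
where the Kullback–Leibler divergence $q(\sigma)$ is comparable to $(\sigma-\sigma_0)^2$. The sum is at most $\sqrt{nm^d}$ in modulus with probability tending to one. So $\Lambda_n(w_0,\sigma)$ obeys the same two-sided bound as $\ell(h)$, with $|\sigma-\sigma_0|$ in place of $\|h\|_2$, on the whole prior interval. Adding the two bounds gives (4.8) and (4.9). □

**5. Proofs of Theorem 3.1 and Proposition 3.2.** Put $D=k_n^d$, so that $n\delta_n^2=D$ and $n\varepsilon_n^2=DL$. To obtain uniformity we let $w_0=w_{0,n}$ be an arbitrary sequence in $\mathcal A^{\gamma,r}(R)$. Write $\Pi$ for the joint prior of $(A,w,\sigma)$ and $I_n=\int e^{\Lambda_n}d\Pi$. Call a sequence of sets *negligible* if its expected posterior mass tends to zero.

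Suppose that $I_n\ge e^{-z_n}$ with probability tending to one. Then sets $F_n$ are negligible if
$$e^{z_n}\Pi(F_n)\to0\qquad\text{or}\qquad z_n+\sup_{F_n}\Lambda_n\to-\infty\ \text{ in probability}.\tag{5.1}$$
This follows from Bayes' formula and, in the first case, from $E\int_{F_n}e^{\Lambda_n}d\Pi\le\Pi(F_n)$.

5.1. *The upper bound.* Take $a_n$ and $h$ from Lemma 4.1 and set $m_0=C_1\kappa(2a_n)$. By (4.4), $m_0=O(k_n)$. Lemma 4.3(a) and (4.3) show that
$$\inf_{p\in\mathcal P_{m_0}}\|w_0-p\|_\infty\le2n^{-3}.\tag{5.2}$$
Restrict $A$ to $[a_n,2a_n]$ and combine (3.2), the shift inequality and Lemma 4.3(a). Since $a_n\le Ck_nL^{-c}$, we obtain
$$P(\|W^A-w_0\|_\infty\le2n^{-3})\ge\exp\big(-a_n^d(\log a_n)^B-Ca_n^d-Cm_0^dL\big)\ge e^{-CDL}.\tag{5.3}$$
These paths lie in $\mathcal V_{m_0}$, and $\Pi(|\sigma-\sigma_0|\le n^{-1/2})\ge cn^{-1/2}$. Hence (4.9) gives $I_n\ge e^{-C_2DL}$ with probability tending to one, for some constant $C_2$.

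We first localize the posterior roughly. Put
$$a^*=(M_1DL)^{1/d},\qquad m^*=C_1\kappa(a^*)\asymp a^*L^{1/\nu},\qquad\mathcal B_n=\{w\in\mathcal V_{m^*}:\|w\|_\infty\le n\}.$$
By (3.2) and Lemma 4.3(a),
$$\Pi(A>a^*\text{ or }w\notin\mathcal B_n)\le e^{-M_1DL/B}+2e^{-n}.\tag{5.4}$$
A volume argument in $\mathcal P_{m^*}$ covers $\mathcal B_n$ by $\exp(C(m^*)^dL)\le\exp(C'DL^{2+d/\nu})$ uniform balls of radius $3n^{-2}$. With (5.3) and (5.4), for large $M_1$, this proves (iv). None of these three bounds used the design.

Let $x_n^2=M_2((m^*)^d+DL)/n$ and
$$\Omega_n=\{A\le a^*,\ w\in\mathcal B_n,\ \varrho\le x_n\}.$$
For large $M_1$ and $M_2$, the complement of $\Omega_n$ is negligible, by (5.1), (5.4) and (4.8) with $m=m^*$.

We now use this to restrict the bandwidth much further. On $\Omega_n$ we have $\|w-w_0-z\|_2\le2x_n$ for some constant $z\in x_n\mathbb Z\cap[-3n,3n]$. There are at most $n^2$ such constants, and $x_n\sqrt n$ is moderate. Lemma 4.5 therefore gives, for $\bar a\ge1$ and fixed $\theta>0$,
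$$\Pi(\Omega_n\cap\{A\ge\bar a\})\le n^2\exp(-c_1\bar a^dL^{1+d/\nu}),\tag{5.5}$$
$$\Pi(\Omega_n\cap\{A\ge L^{\beta-\theta}\})\le e^{-(1+o(1))J_\theta}.\tag{5.6}$$
If $r\le1$, choose $\bar a=M_3k_nL^{-1/\nu}$ with $c_1M_3^d\ge2C_2$. If $r>1$, then $J_\theta$ is a constant multiple of $\theta^{-d}DL$, and we choose $\bar a=L^{\beta-\theta}$ with $\theta\in(0,\beta)$ so small that $J_\theta\ge2C_2DL$. In both cases $\{A>\bar a\}$ is negligible, and (4.4) gives
$$m:=m_0\vee C_1\kappa(\bar a)=O(k_n).$$
By Lemma 4.3(a), the posterior concentrates on
$$\Omega_n\cap\{A\le\bar a,\ w\in\mathcal V_m\}.\tag{5.7}$$
On this set, $\varrho>M\varepsilon_n$ implies $\Lambda_n\le CD-cM^2DL$ by (4.8). For large $M$ this part of the set is negligible by (5.1). Assertion (i) now follows from (4.10).

5.2. *The lower bounds.* We add to a very smooth function $u$ a perturbation of size $\eta\varepsilon_n$ that is orthogonal to all polynomials of low degree. For small $\eta$, fitting the perturbation costs more prior mass than it gains in likelihood.

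If $r<\nu$, let $u$ be any fixed band-limited function. If $r\ge\nu$, let $u=0$. We prove the following.

*Claim. There are $c>0$ and band-limited functions $v_n$, not depending on $u$, such that $\|v_n\|_{\gamma,r}\to0$ and*
$$\sup E_{w_0}\Pi(\Delta_n\le c\varepsilon_n\mid\text{data})\to0,\tag{5.8}$$
*where the supremum is over all $w_0\in\mathcal A^{\gamma,r}(R)$ with $\|w_0-u-v_n\|_\infty\le n^{-3}$.*

If $r\le1$, fix $\theta_1\in(0,\beta)$ and put $K=c_2k_n$. If $r>1$, fix
$$1-1/r<\theta_3<\theta_2<\theta_1$$
and put $K=K_{\theta_3}$. When $1<r<\nu$ we also require $\theta_1<\beta$, which is possible because $1-1/r<1-1/\nu$.

The space $\mathcal E_n$ of Lemma 4.6 has larger dimension than $\mathcal P_K$. So it contains a function $v_n$ orthogonal to $\mathcal P_K$ in $L_2(T)$ with $\|v_n\|_2=\eta\varepsilon_n$, where the constant $\eta>0$ is chosen below. The same lemma gives $\|v_n\|_{\gamma,r}\to0$. Consider any sequence $w_0$ as in the claim.

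We first improve the lower bound on $I_n$. With $m_1=m_0\vee C_1\kappa(1\vee L^{\beta-\theta_1})=O(k_n)$, we have
$$P(\|W^A-u\|_\infty\le n^{-1/2},\ W^A\in\mathcal V_{m_1})\ge e^{-(1+o(1))J_{\theta_1}}.\tag{5.9}$$
Indeed, if $r<\nu$, restrict $A$ to a fixed compact subinterval of $(0,\infty)$ of positive probability. This interval eventually lies below $L^{\beta-\theta_1}$, and $\|u\|_{\mathbb H^a}$ is bounded on it by (4.1). If $r\ge\nu$, restrict $A$ to $(0,L^{\beta-\theta_1}]$, which has probability at least $L^{-C}$ by assumption. In both cases apply the shift inequality and Lemma 4.3(b). By Lemma 4.3(a), the requirement $W^A\in\mathcal V_{m_1}$ removes probability at most $e^{-n}$.

On the event in (5.9), intersected with $\{|\sigma-\sigma_0|\le n^{-1/2}\}$, we have $\varrho\le2\eta\varepsilon_n$. Hence (4.9) gives, with probability tending to one,
$$\log I_n\ge-J_{\theta_1}-(C_3\eta^2+o(1))DL,\tag{5.10}$$
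where $C_3$ depends on neither $u$ nor $\eta$. Recall that the complement of $\Omega_n$ is negligible.

Suppose that $r\le1$, so that $J_{\theta_1}=o(DL)$. By (4.4) there is a small constant $c_3$ such that $a'=c_3k_nL^{-1/\nu}$ satisfies $C_1\kappa(a')\le K$. Choose $\eta$ with $C_3\eta^2<c_1c_3^d$. Then $\{A>a'\}$ is negligible, by (5.1), (5.5) and (5.10).

Suppose that $r>1$, and put $a'=L^{\beta-\theta_2}$. The ratio $(J_{\theta_2}-J_{\theta_1})/(DL)$ is a positive constant. Choose $\eta$ so that $C_3\eta^2$ is smaller than this constant. Then $\{A>a'\}$ is negligible, by (5.1), (5.6) and (5.10).

In both cases Lemma 4.3 gives $\tau_K(a)\le n^{-1/2-c}$ for all $a\le a'$. By (4.3) and (5.1), the posterior concentrates on functions $w$ within uniform distance $n^{-1/2}$ of $\mathcal P_K$. The function $u$ is also within this distance of $\mathcal P_K$: either $u=0$, or $a'\ge1$ and (4.3) applies to $u\in\mathbb H^1$. Since $v_n$ is orthogonal to $\mathcal P_K$, which contains the constants, every such $w$ satisfies
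$$\|w-w_0\|_*\ge\|v_n\|_2-3n^{-1/2}\ge\eta\varepsilon_n/2 .$$
On $\Omega_n$ we may apply (4.10), and the claim follows.

The choice $u=0$, $w_{0,n}=v_n$ proves (2.1). For (2.2) let $r<\nu$, and choose $1=n_0<n_1<n_2<\cdots$ recursively. Given $u_l=\sum_{1\le i<l}v_{n_i}$, take $n_l$ so large that
$$\|v_{n_l}\|_{\gamma,r}\le2^{-l}R,\qquad\|v_{n_l}\|_\infty\le2^{-l}n_{l-1}^{-3},$$
and that the supremum in (5.8), for $u=u_l$ and $n=n_l$, is at most $1/l$. Then $w_0=\sum_{l\ge1}v_{n_l}$ belongs to $\mathcal A^{\gamma,r}(R)$, and $\|w_0-u_l-v_{n_l}\|_\infty\le n_l^{-3}$ for every $l$. This proves (2.2) and completes (ii).

5.3. *Bounded bandwidth, $r>\nu$.* Take $\bar a$ and $m$ as in (5.7), and let $a_0\le a\le\bar a$. As $\bar a\le k_n$, Lemma 4.1 gives $\|w_0\|_{\mathbb H^a}^2\le CD$. The element $V=S_mW^a$ is centered Gaussian in a space of dimension $N\le CD$. Put $\pi_a=P(\|V\|_*\le\delta_n/2)$. By Lemma 4.3(a),
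$$\pi_a\ge e^{-Cm^dL}-e^{-n}\ge2e^{-n}.$$

The density of $V$ on its support decreases along rays. A change of variables therefore gives $P(\|V\|_*\le z\delta_n/2)\le z^N\pi_a$ for $z\ge1$. With Anderson's inequality this yields, for $l\ge1$,
$$P(\|W^a-w_0\|_*\le l\delta_n)\le P(\|V\|_*\le2l\delta_n)+e^{-n}\le2(4l)^N\pi_a .$$

For a bound in the other direction, let $\mathcal C$ be the symmetric convex set of all $g$ with $\|g\|_*\le\delta_n$ that lie within uniform distance $n^{-3}$ of $\mathcal P_m$. Then $P(W^a\in\mathcal C)\ge\pi_a-e^{-n}\ge\pi_a/2$, and $w_0+\mathcal C\subset\mathcal V_m$ by (5.2). The shift inequality gives
$$P(\|W^a-w_0\|_*\le\delta_n,\ W^a\in\mathcal V_m)\ge e^{-CD}\pi_a .$$

The quantity $\pi_a$ cancels when the last two displays are compared. Also $\Pi(|\sigma-\sigma_0|\le l\delta_n)\le Cl\,\Pi(|\sigma-\sigma_0|\le\delta_n)$. Integrating over $a$, we find
$$\Pi(A\le\bar a,\ \varrho\le l\delta_n)\le(2l)^{CD}\,\Pi(w\in\mathcal V_m,\ \varrho\le2\delta_n).$$
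On the event of Lemma 4.7, (4.9) gives $I_n\ge e^{-CD}\,\Pi(w\in\mathcal V_m,\ \varrho\le2\delta_n)$. Split the set (5.7) into the shells $l\delta_n<\varrho\le(l+1)\delta_n$ and apply (4.8). For an integer $M$, the posterior mass of its part with $\varrho>M\delta_n$ is at most
$$\sum_{l\ge M}(2l+2)^{CD}e^{CD-cl^2D}.$$
For large $M$ this tends to zero, because $D\to\infty$. Together with (4.10) this proves (iii). □

5.4. *The minimax rate.* By (5.2) and (4.9), the supremum of $\Lambda_n$ over $w\in\mathcal P_{m_0}$ and $\sigma$ is at least $-CD$ with probability tending to one. By (4.8), an estimator that comes within $1$ of this supremum has $\varrho\le C\delta_n$. The first assertion of Proposition 3.2 follows from (4.10).

For the second, consider the functions in $\mathcal E_n$ that are orthogonal to the constants. They form a space of dimension $N\asymp D$. Its $L_2(T)$-ball of radius $\eta\delta_n$ contains $2^N$ points at mutual distances at least $\eta\delta_n/2$. By Lemma 4.6 these points belong to $\mathcal A^{\gamma,r}(R)$, and by (5.2) to $\mathcal V_{m_0}$. Their mutual losses are at least $c\eta\delta_n$ by (4.10).

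The Kullback–Leibler divergence between two of the corresponding laws of the data is $EQ(h)\le C\eta^2D+1$, where $h$ is the difference of the two functions and $Q$ is as in the proof of Lemma 4.7. For small $\eta$ this is less than $(N\log2)/4$. Fano's inequality ([14], Chapter 2) then shows that every rule for choosing among these points has maximal error probability at least $1/2$. This proves the second assertion. □
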